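\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{thm}[theorem]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Mac}{\mathfrak S_{\omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\bB}{\mathbf B}

\begin{document}

\title[Alternating iterations for ill-posed problems]
{Symmetric Proper Splittings and Convergence of Alternating Iterations for Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Convergence theory of alternating iterations rests on the spectral radius, which gives no information for an ill-posed operator equation $Ax=b$. We study this case for symmetric proper splittings, i.e., for steps $x\mapsto x+PA^*(b-Ax)$, where $P$ is positive definite, leaves $N(A)$ invariant and satisfies $A^*A\le P^{-1}$. Our main result is an exact criterion. Operators $P_1,\dots,P_r$ on an infinite-dimensional separable Hilbert space give a convergent scheme in every order, for every such $A$, if and only if they are proportional modulo the Macaev ideal. Otherwise the iterates are unbounded for some compact $A$, some order and exact data, although periodic orders always converge. We also treat arbitrary sequences of splittings with $\alpha I\le P\le K\alpha I$ and $K\alpha\|A\|^2\le1$. The error after $k$ steps is then $O(k^{p/2})$ with $p=(\sqrt K-1)^2/(\sqrt K+1)^2$, and this growth is attained.
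\end{abstract}
\maketitle

\section{Introduction}
Integral equations of the first kind, such as those of deblurring and tomography, have the form
\begin{equation}\label{eq0}
Ax=b,\qquad x\in X,\quad b\in Y,
\end{equation}
where $A$ is a bounded operator between real Hilbert spaces and its range $R(A)$ is not closed. The Moore-Penrose inverse $A^\dag$ is then unbounded, and the matrices obtained by discretization have large condition numbers. An iterative method is useful for such a problem if it converges to $A^\dag b$ for exact data and amplifies noise slowly, so that it can be stopped early (see \cite{ehn}).

For a rectangular matrix, Berman and Plemmons \cite{bp} called a splitting $A=U-V$ {\it proper} if $U$ and $A$ have the same range and null-space, and studied the scheme $x^{k+1}=U^\dag Vx^k+U^\dag b$. Benzi and Szyld \cite{benz} analysed the alternation of two splittings of a square matrix. Motivated by discrete ill-posed problems, Mishra \cite{mis} carried their theory over to proper splittings. He showed that the alternation of two proper weak regular splittings converges if $A^\dag\ge0$. Under further conditions, he showed that its spectral radius is at most that of either splitting. Three-step versions are given in \cite{nsm,ss}.

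These results concern a fixed order of the splittings and the spectral radius of the iteration matrix. For a compact operator of infinite rank, an iteration with bounded steps has spectral radius at least 1. What matters there is the size of the error after finitely many steps. {\it Our aim is to decide when convergent splittings of an ill-posed problem can be alternated, and how large the error can become when they cannot.}

We use symmetry in place of entrywise non-negativity. Thus $U^\dag=PA^*$ with $P$ positive definite (Definition \ref{adm}), and the alternating scheme reads
\begin{equation}\label{scheme}
x^{k+1}=x^k+P^{(k)}A^*(b-Ax^k),\qquad x^0=0,\quad k=0,1,2,\dots.
\end{equation}
We call it {\it convergent} if $x^k\to A^\dag b$ in norm for every $b$ in the domain of $A^\dag$. For constant $P^{(k)}$ this is the preconditioned Landweber iteration \cite{pb}. Variable multiples of the identity are treated, for example, in \cite{thao}. For general $P^{(k)}$, the scheme is a variable metric method. Convergence results for the iterates of such methods ask that the metrics be monotone up to summable errors (Combettes and V\~u \cite{cv}), or that they approach the identity at a summable rate (Bonettini and Prato \cite{bpr}). Neither condition permits infinitely many switches between two different splittings.

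Our main result, Theorem \ref{main}, concerns a finite family $P_1,\dots,P_r$ on an infinite-dimensional separable space. The scheme converges in every order, for every $A$ for which the family is admissible, if and only if there are $c_i>0$ such that $P_i-c_iP_1$ is compact and its singular values satisfy
\[
\sum_{j\ge1}\frac{s_j(P_i-c_iP_1)}{j}<\infty,\qquad i=1,\dots,r.
\]
If this fails, the iterates can be unbounded for exact data. So two splittings may be arbitrarily close in norm and still be unsafe to alternate. Two further results describe the extreme cases. A periodic order always converges (Theorem \ref{periodic}). For arbitrary sequences with spectra in $[\alpha,K\alpha]$, where $K\alpha\|A\|^2\le1$, we find the exact worst-case growth of the error (Theorems \ref{upper} and \ref{lower}). To our knowledge, the criterion and the growth exponent are new.

Several ideas in the proofs come from elsewhere. The above ideal was introduced by Macaev \cite{mac}, and is known to govern triangular truncation \cite{gk2}. The link between triangular truncation and the Rademacher--Menshov argument appears in \cite{kp}. Our counterexample is in the spirit of McIntosh's example for Kato's square root problem \cite{mci}. The difficulty in the converse direction is akin to the failure of weighted maximal regularity at the endpoint \cite{aa}. Theorem \ref{upper} treats a relative error in the gradient as a quadratic constraint, as is done for strongly convex problems in \cite{lrp}.

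The paper is organized as follows. Section 2 fixes notation and collects the facts that we need. Section 3 deals with periodic and with arbitrary sequences of splittings. Section 4 proves the criterion, and Section 5 summarizes the results and their limitations.

\section{Prerequisites}
All Hilbert spaces are real and separable. An operator $P$ is {\it positive definite} if it is bounded, self-adjoint and $P\ge\alpha I$ for some $\alpha>0$. Inequalities between operators are meant in the sense of quadratic forms. We write $N(A)$ for the null-space of $A$, and put $S=A^*A$. The letter $C$ denotes a constant which may change from line to line.

\subsection{Symmetric proper splittings}
\begin{defn}\label{adm}
A positive definite operator $P$ on $X$ is {\it admissible} for $A$ if it leaves $N(A)$ invariant and $S\le P^{-1}$.
\end{defn}

If $A$ is a matrix and $P$ is admissible, then $U=(PA^T)^\dag$ gives a proper splitting $A=U-V$ such that $AU^\dag$ is symmetric and the eigenvalues of $U^\dag V$ lie in $[0,1)$. Conversely, each proper splitting with these two properties comes from the admissible matrix $P=U^\dag(A^\dag)^T+I-A^\dag A$. We call these splittings {\it symmetric}, and work with $P$ from now on.

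The error $e^k=x^k-A^\dag b$ of the scheme (\ref{scheme}) lies in $N(A)^\perp$ and satisfies
\[
e^{k+1}=(I-P^{(k)}S)e^k .
\]
Every vector of $N(A)^\perp$ occurs as $e^0$. By restricting to $N(A)^\perp$, we may therefore assume that $S$ is injective whenever $A$ is given. Put $E(y)=\ip{Sy}{y}$.

\begin{lem}\label{energy}
Let $P$ be positive definite and $0\le S\le P^{-1}$. If $g=Sy$ and $y'=y-Pg+f$, then
\[
E(y')\le E(y)-\ip{Pg}{g}+\ip{P^{-1}f}{f}.
\]
\end{lem}
\begin{proof}
With $d=Pg-f$ we have $E(y')\le E(y)-2\ip gd+\ip{P^{-1}d}{d}$. Expand the right-hand side.
\end{proof}

The usual noise estimate holds in every order. Suppose that the $P^{(k)}\le\beta I$ are admissible, and that $b$ is changed by a vector $r^0$ of norm at most $\delta$. Then $x^k$ changes by $\sum_{j<k}P^{(j)}A^*r^j$, where $r^{j+1}=(I-AP^{(j)}A^*)r^j$. Since $0\le AP^{(j)}A^*\le I$, we have $\sum_j\ip{P^{(j)}A^*r^j}{A^*r^j}\le\delta^2$. So the change is at most $\sqrt{\beta k}\,\delta$. Hence a convergent scheme is a regularization method for each stopping rule with $k(\delta)\to\infty$ and $k(\delta)\delta^2\to0$.

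\subsection{The Macaev ideal}
The {\it Macaev ideal} $\Mac$ consists of the compact operators $B$ whose singular values $s_1(B)\ge s_2(B)\ge\cdots$ satisfy
\[
\|B\|_\omega=\sum_{j\ge1}\frac{s_j(B)}j<\infty .
\]
This is a norm, $\|FBG\|_\omega\le\|F\|\,\|B\|_\omega\|G\|$, and the operators of finite rank are dense in $\Mac$ (Chapter III, \cite{gk1}). In particular, $\|B-FBF\|_\omega\to0$ when orthogonal projections $F$ tend strongly to $I$. The ideal contains all Schatten classes of finite exponent.

\subsection{Two results from operator theory}
These are applied to complexifications.

\begin{thm}[\cite{lyu,nz}]\label{ritt}
Let $H$ be a bounded operator such that $zI-H$ is invertible and $\|(zI-H)^{-1}\|\le C/|z-1|$ for $|z|>1$. Then $\|H^k\|$ and $k\|H^k(I-H)\|$ are bounded in $k$.
\end{thm}

\begin{thm}[von Neumann's inequality for a half-plane, \cite{vn}]\label{vn}
Let $J$ be a bounded operator on a Hilbert space with $\operatorname{Re}\ip{Jx}{x}\ge-\frac12\|x\|^2$ for all $x$. If $f$ is rational and $|f(z)|\le C$ for $\operatorname{Re}z\ge-\frac12$, then $\|f(J)\|\le C$.
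\end{thm}

\section{Periodic \& Arbitrary Sequences of Splittings}
We begin with periodic orders, which include the two-step scheme of \cite{benz,mis}. As in those papers, we pass to the splitting induced by one period. It need not be symmetric.

\begin{thm}\label{periodic}
Let $(P^{(k)})$ be a periodic sequence of admissible operators. Then the scheme (\ref{scheme}) is convergent. Moreover, $\|e^k\|\le C\|e^0\|$ and $\|Ae^k\|\le Ck^{-1/2}\|e^0\|$ for $k\ge1$.
\end{thm}
\begin{proof}
The product over one period has the form $H=I-QS$ with $Q$ bounded. Let $P^{(0)}\ge\alpha I$. For $g=Se$, Lemma \ref{energy} gives
\[
2\ip{Qg}{g}-\ip{SQg}{Qg}=E(e)-E(He)\ge\alpha\|g\|^2 .
\]
As $R(S)$ is dense, the outer inequality holds for all $g$. So $Q$ is invertible, and $\operatorname{Re}\ip{(Q^{-1}-\frac12S)x}{x}\ge\alpha'\|x\|^2$ for some $\alpha'>0$. For $|z|>1$ we have $\operatorname{Re}(z-1)^{-1}>-\frac12$ and
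\[
zI-H=(z-1)\,Q\,\big(Q^{-1}+(z-1)^{-1}S\big).
\]
The last factor has an inverse of norm at most $1/\alpha'$, so Theorem \ref{ritt} applies. The powers $H^k$ are bounded and tend to zero on the dense subspace $R(I-H)=QR(S)$. Hence they tend strongly to zero. Also $E(H^ke)=\ip{Q^{-1}(I-H)H^ke}{H^ke}\le C\|e\|^2/k$. The steps within a period only change the constants.
\end{proof}

Next we let the splitting vary freely within a fixed spectral interval. For $K>1$, put
\[
p=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2 .
\]

\begin{thm}\label{upper}
Let $0<K\alpha\|A\|^2\le1$, and let the $P^{(k)}$ be admissible with $\alpha I\le P^{(k)}\le K\alpha I$. Put $\tau_k=1+k\alpha\|A\|^2$. Then
\[
\|e^k\|\le C\tau_k^{p/2}\|e^0\|,\qquad \|Ae^k\|\le C\|A\|\,\tau_k^{(p-1)/2}\|e^0\| .
\]
If $A$ is a matrix and $\kappa=\|A\|\|A^\dag\|$, then $\|e^k\|\le C\kappa^p\|e^0\|$ for all $k$. The constant $C$ depends only on $K$.
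\end{thm}
\begin{proof}
Put $T=\frac12\alpha(K+1)S$, so that $\|T\|\le\sigma_*=(K+1)/(2K)<1$. Put also
\[
\eta=\frac{K-1}{K+1},\qquad\gamma=\frac{2\sqrt K}{K+1},\qquad c=1-\gamma .
\]
Then $\eta^2=1-\gamma^2$, $p=c/(1+\gamma)$ and $(1-p)c=2p\gamma$. We can write $P^{(k)}=\frac12\alpha(K+1)(I+\eta Z_k)$ with a self-adjoint contraction $Z_k$. Hence
\begin{equation}\label{rel}
e^{k+1}=(I-T)e^k+\xi^k,\qquad\|\xi^k\|\le\eta\|Te^k\| .
\end{equation}
For $0\le\sigma\le\sigma_*$ and $t\ge t_*=2/(1-\sigma_*)$, define
\[
y_t(\sigma)=c\sigma+\gamma\sigma^2+p/t .
\]
Then $1-y_t(\sigma)=(1-\sigma)(1+\gamma\sigma)-p/t\ge(1-\sigma_*)/2$. We apply the scalar inequality $y(u+\xi)^2\le yu^2/(1-y)+\xi^2$ in a spectral representation of $T$, and then use (\ref{rel}). This gives $\ip{y_t(T)e^{k+1}}{e^{k+1}}\le\ip{\rho_t(T)e^k}{e^k}$, where
\[
\rho_t=\frac{y_t(1-\sigma)^2}{1-y_t}+\eta^2\sigma^2=y_t+\frac{(\sigma-y_t)^2}{1-y_t}-\gamma^2\sigma^2 .
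\]
To estimate the fraction, consider
\[
D(\sigma,\delta)=\frac{(\gamma\sigma(1-\sigma)-\delta)^2}{(1-\sigma)(1+\gamma\sigma)-\delta}-(\gamma\sigma-\delta)^2 .
\]
This function is smooth on $[0,\sigma_*]\times[0,1/t_*]$, and vanishes to third order at the origin. Also $D(\sigma,0)=-\gamma^2(1+\gamma)\sigma^3/(1+\gamma\sigma)\le-\gamma^2\sigma^3$. Therefore
\[
D(\sigma,\delta)\le-\gamma^2\sigma^3+C\delta(\sigma+\delta)^2\le-\tfrac12\gamma^2\sigma^3+C\delta^3,
\]
by Young's inequality. Taking $\delta=p/t$, we obtain
\[
\rho_t\le y_t-\frac{2p\gamma\sigma}t+\frac{p^2}{t^2}-\frac{\gamma^2\sigma^3}2+\frac C{t^3}.
\]
On the other hand, for $t\ge t_*+1$,
\[
\Big(1-\frac1t\Big)^{1-p}y_{t-1}=y_t-\frac{(1-p)c\sigma}t+\frac{p^2}{t^2}+O\Big(\frac{\sigma^2}t+\frac\sigma{t^2}+\frac1{t^3}\Big).
\]
The terms in $\sigma/t$ agree. Using Young's inequality again, and $y_{t-1}\ge p/t$, we get
\[
t^{1-p}\rho_t\le(1+Ct^{-2})\,(t-1)^{1-p}y_{t-1}.
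\]
Now let $t_0=t_*/\|T\|$ and $t=t_0+k$. Since $\sum t^{-2}<\infty$, it follows that
\[
t^{1-p}\Big(c\ip{Te^k}{e^k}+\frac pt\|e^k\|^2\Big)\le Ct_0^{1-p}\ip{y_{t_0}(T)e^0}{e^0}\le Ct_0^{-p}\|e^0\|^2 .
\]
As $t/t_0$ is comparable with $\tau_k$, the first two bounds follow. For a matrix, the second one gives $\|e^k\|\le C\kappa\tau_k^{(p-1)/2}\|e^0\|$. Raise this to the power $p$, raise the first bound to the power $1-p$, and multiply.
\end{proof}

The next result shows that all three exponents are attained. Part (a) applies to singular values $j^{-a}$ with $a>0$, and to the integration operator on $L^2(0,1)$. It also shows that smoothness of the solution is no protection.

\begin{thm}\label{lower}
(a) Let $A$ be compact of infinite rank, with $K\alpha\|A\|^2\le1$. Suppose that its singular values satisfy $s_j-s_{j+1}=O(s_j^{1+\epsilon})$ for some $\epsilon>0$, and let $0\ne A^\dag b\in R(A^*)$. Then there are admissible $P^{(k)}$ with $\alpha I\le P^{(k)}\le K\alpha I$, and $c_0>0$, such that
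\[
\|e^k\|\ge c_0k^{p/2},\qquad\|Ae^k\|\ge c_0k^{(p-1)/2}\qquad(k\ge1).
\]
(b) Let $A=\operatorname{diag}(1,\frac12,\dots,\frac1n)$ and $\alpha=1/K$. Then there are such $P^{(k)}$, and $e^0\neq0$, with $\sup_k\|e^k\|\ge c_0n^p\|e^0\|$. Here $c_0>0$ depends only on $K$.
\end{thm}
\begin{proof}
We keep the above notation. Every sequence satisfying (\ref{rel}) comes from a sequence of splittings: take for $Z_k$ a multiple of a reflection such that $\eta Z_kTe^k=-\xi^k$.

(a) Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $T$, with orthonormal eigenvectors $\phi_j$. Let $\Pi_\sigma$ be the spectral projection of $T$ for $[0,\sigma]$. The vector $w=\sum_j(\sigma_j^p-\sigma_{j+1}^p)^{1/2}\phi_j$ satisfies $\|\Pi_\sigma w\|^2=\sigma^p(1+O(\sigma^{\epsilon/2}))$. Also $\|\Pi_\sigma e^0\|=O(\sigma^{1/2})$, since $e^0\in R(A^*)$. Take $\xi^0=\beta w$ with a small $\beta>0$. Then, for some $0<\theta<1$,
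\[
\Phi(\sigma):=\|\Pi_\sigma e^1\|^2=\beta^2\sigma^p(1+O(\sigma^\theta)).
\]
Integration by parts and the beta integral give, for $j=0,1,2$,
\begin{equation}\label{mom}
\int\sigma^j(1-\gamma\sigma)^{2k-2}\,d\Phi(\sigma)=\frac{\beta^2p\,\Gamma(p+j)}{(2\gamma k)^{p+j}}\,\big(1+O(k^{-\theta})\big).
\end{equation}
For $k\ge1$ we set $e^{k+1}=(1+\delta_k)(I-\gamma T)e^k$, with $0\le\delta_k\le c/\gamma$ to be chosen. This means that $\xi^k=\delta_ke^k+(c-\gamma\delta_k)Te^k$. Put $M_j=\ip{T^je^k}{e^k}$. Since $\eta^2-c^2=2c\gamma$, the condition (\ref{rel}) holds if
\[
\delta_k^2M_0+2c\delta_kM_1\le2c\gamma M_2 .
\]
The ratios $M_j/M_0$ do not depend on the earlier $\delta$'s, and are given by (\ref{mom}). With $\delta_k=d/k$, the last condition becomes
\[
d^2+\frac{cpd}\gamma\big(1+O(k^{-\theta})\big)\le\frac{cp(p+1)}{2\gamma}\big(1+O(k^{-\theta})\big).
\]
Without the error terms, both sides equal $p^2/\gamma$ at $d=p$. So we may take $d=p(1-Ck^{-\theta})$ for large $k$, and $d=0$ for the remaining $k$. Then $\prod_{j<k}(1+\delta_j)$ is of order $k^p$. By (\ref{mom}), $M_0$ and $M_1$ are of order $k^p$ and $k^{p-1}$.

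(b) Here $\sigma_j=\sigma_*/j^2$. Let $e^0$ have the coordinates of $w$ for $j<n$, and last coordinate $\sigma_n^{p/2}$. Use the above recursion from $k=0$, with $\delta_0=0$. Compared with $w$, a spectral mass of at most $\sigma_n^p$ has been moved within $[0,\sigma_n]$. So (\ref{mom}) holds for $k\le n^2$, with $\beta=1$ and an additional relative error $O((k/n^2)^p)$. We may then take $d=p(1-Ck^{-\theta}-C(k/n^2)^p)$ for $k_0\le k\le n^2/k_0$, where $k_0$ depends only on $K$. As $\sum_{k\le n^2}k^{-1}(k/n^2)^p$ is bounded, $\|e^k\|$ is of order $k^{p/2}$ in this range. This proves (b) for large $n$. For bounded $n$, take $k=0$.
\end{proof}

\section{Convergence of Alternating Iterations in Arbitrary Order}
Theorem \ref{lower} uses a new splitting at each step. An alternating iteration has only finitely many, say $P^{(k)}=P_{i_k}$ with $i_k\in\{1,\dots,r\}$. We call $(i_k)$ its {\it order}. The following is our main result.

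\begin{thm}\label{main}
Let $P_1,\dots,P_r$ be positive definite operators on an infinite-dimensional separable Hilbert space $X$. The following are equivalent.\\
(a) For every $A$ for which $P_1,\dots,P_r$ are admissible, the scheme (\ref{scheme}) is convergent in every order.\\
(b) For every compact injective $A$ for which $P_1,\dots,P_r$ are admissible, every $b\in R(A)$ and every order, the iterates are bounded.\\
(c) There are $c_i>0$ such that $P_i-c_iP_1\in\Mac$ for all $i$.
\end{thm}

\begin{ex}
Let $P_1=I$. Condition (c) holds if $P_2-I$ is an integral operator with a square integrable kernel. It fails if $P_2$ is multiplication by any non-constant weight on $L^2(0,1)$, however close to 1. For the diagonal operator with entries $1+(\log(j+1))^{-a}$, $a>0$, it holds exactly when $a>1$.
\end{ex}

The implication $(a)\Rightarrow(b)$ is clear. The other two are proved in the next two subsections.

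\subsection{Necessity}
Suppose that a space carries two equivalent inner products $\ip\cdot\cdot_1$ and $\ip\cdot\cdot_2$. A {\it chain product} is an operator $Q_m\cdots Q_1$, where $X_1\supseteq\cdots\supseteq X_m$ are closed subspaces and $Q_j$ is the orthogonal projection onto $X_j$ for one of the two inner products. For $\ip xy_i=\ip{P_i^{-1}x}{y}$, long runs of a single splitting imitate these projections. A matrix example shows the mechanism.

\begin{ex}
Let $n=2m+1$, let $Z$ be the lower shift matrix of order $n$, and put $G=(I+\frac23Z)^3$. Take $P_1=I$ and $P_2=GG^T$. The spectrum of $P_2$ lies in $[3^{-6},(5/3)^6]$ for all $n$. Let $A=\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$. Let the $j$-th run consist of $\lceil\epsilon^{-2j-1}\rceil$ steps, with $P_2$ for odd $j$ and $P_1$ for even $j$. As $\epsilon\to0$, this run tends to a projection onto the vectors whose first $j$ coordinates vanish. An odd run removes the $j$-th coordinate by subtracting a multiple of the $j$-th column of $G$, whose nonzero entries are $1,2,\frac43,\frac8{27}$. An even run deletes the $j$-th coordinate. Starting from the first unit vector, each pair of runs multiplies the leading coordinate by $-\frac43$. So, in the limit, the error is amplified by $(4/3)^m$.
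\end{ex}

We now obtain amplification from inner products which barely differ.

\begin{lem}\label{finite}
Let $1\ge s_1\ge s_2\ge\cdots>0$ and $\sum s_j/j=\infty$, and let $\Lambda>0$. There is a finite-dimensional space with two inner products such that\\
(i) the form $\|\cdot\|_2^2-\|\cdot\|_1^2$ is non-negative, and its $j$-th largest eigenvalue relative to $\ip\cdot\cdot_1$ is at most $s_j$;\\
(ii) some chain product has norm greater than $\Lambda$ with respect to $\|\cdot\|_1$.
\end{lem}
\begin{proof}
Let $0<\delta\le1/9$ and $t_j=\delta s_{2j+1}/2$, so that $\sum t_j/j=\infty$. Define real $n\times n$ matrices $H$ and $J$ by
\[
H_{kl}+\mathrm i J_{kl}=\frac1n\sum_{1\le j\le n/4}t_j\exp\big(2\pi \mathrm i j(k-l)/n\big),\qquad
D=\begin{bmatrix}H&J\\J^T&H\end{bmatrix}.
\]
Then $D\ge0$, and its nonzero eigenvalues are these $t_j$, each taken twice. Let $\Delta$ be the strictly lower triangular part of $J$, and let $\mathbf 1$ be the vector of ones. From $\sum_{d=1}^{n-1}(n-d)\sin(2\pi jd/n)=\frac n2\cot(\pi j/n)$, we get
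\[
\frac1n\mathbf 1^T\Delta\mathbf 1=\frac1{2n}\sum_{j\le n/4}t_j\cot\frac{\pi j}n\ge\sum_{j\le n/4}\frac{t_j}{8j}.
\]
Fix $n$ so large that this is at least 1. For $0\le\tau\le1$, put
\[
G_1=\begin{bmatrix}I&-\tau\Delta\\-\tau\Delta^T&I-\tau H\end{bmatrix},\qquad
G_2=G_1+\tau D=\begin{bmatrix}I+\tau H&\tau(J-\Delta)\\\tau(J-\Delta)^T&I\end{bmatrix}.
\]
At $\tau=1$, the form of $G_1$ is non-positive on $(\mathbf 1,\mathbf 1)$. So we can fix $\tau$ such that the least eigenvalue of $G_1$ is $\delta$. We regard $G_1$ and $G_2$ as the Gram matrices of a basis $u_1,\dots,u_n,v_1,\dots,v_n$ of $\R^{2n}$ for two inner products. The $j$-th eigenvalue of $G_2-G_1$ relative to $G_1$ is at most $s_{j+1}/2$.

Arrange the basis as $u_1,v_1,u_2,v_2,\dots$. Each $u_j$ is 1-orthogonal to all later vectors, and each $v_j$ is 2-orthogonal to all later vectors. Let $\mathcal U$ and $\mathcal V$ be the spans of the $u_j$ and of the $v_j$. A Euclidean unit eigenvector of $G_1$ for $\delta$ gives $u\in\mathcal U$ and $v\in\mathcal V$ with
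\[
\|u+v\|_1=\sqrt\delta,\qquad\|u\|_1^2+\|v\|_2^2=1 .
\]
Since $\|u\|_1\le\|v\|_1+\frac13\le\|v\|_2+\frac13$, the number $\beta=\|v\|_2$ is at least $\frac13$.

We add one more basis vector $z$. Put $\epsilon=s_1/6$, and define the final inner products on $W=\R^{2n}\oplus\R z$ by the forms
\[
x^TG_1x+t^2\qquad\text{and}\qquad x^TG_2x+t^2+\epsilon\big(\beta^{-1}v^TG_2x+t\big)^2
\]
at $x+tz$. The last term is a non-negative form of rank one, of norm at most $\frac52\epsilon\le s_1/2$ relative to the first inner product. So (i) follows by interlacing.

Remove $u_1,v_1,\dots,u_n,v_n$ from the basis one by one, and project onto the span of the remaining vectors and $z$. Use the first inner product when removing $u_j$, and the second when removing $v_j$. Let $Q$ be this chain product. It maps $W$ onto $\R z$ and fixes $z$. The step for $u_j$ subtracts a multiple of $u_j$. We claim that the step for $v_j$ subtracts a vector of
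\[
\mathcal V'=\{y\in\mathcal V\oplus\R z:\ip yz_2=0\}.
\]
Indeed, the vectors $u_k'=u_k-\sum_{l\ge k}(u_k^TG_2v_l)v_l$ are $G_2$-orthogonal to $\mathcal V$. So they are orthogonal to $\mathcal V\oplus\R z$ for the final second inner product. The target of the step is spanned by $z$ and the $v_k,u_k'$ with $k>j$. Hence the direction of the step is obtained by orthogonalizing $v_j$ against $v_{j+1},\dots,v_n,z$, and it lies in $\mathcal V'$.

Thus $N(Q)=R(I-Q)\subseteq\mathcal U+\mathcal V'$, and equality holds by counting dimensions. Now $v-\frac{\epsilon\beta}{1+\epsilon}z\in\mathcal V'$, and so $Q(u+v)=\frac{\epsilon\beta}{1+\epsilon}z$. Therefore $\|Q\|\ge\epsilon/(4\sqrt\delta)$, which exceeds $\Lambda$ if $\delta$ is small.
\end{proof}

\begin{lem}\label{embed}
Suppose that $P_2-cP_1\notin\Mac$ for all $c>0$, and put $\ip xy_i=\ip{P_i^{-1}x}{y}$. Let $X'$ be a closed subspace of finite codimension, and let $\Lambda>0$. Then there are a unit vector $z\in X'$ and a chain product $Q$ with $\|Qz\|>\Lambda$, such that the subspaces of the chain lie in $X'$ and have finite codimension.
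\end{lem}
\begin{proof}
We have $\ip xy_2=\ip{Mx}y_1$ with $M=P_1P_2^{-1}$, which is self-adjoint for both inner products. Fix $c>0$ in the essential spectrum of $M$. The positive part or the negative part of $M-cI$ is not in $\Mac$. Interchanging $P_1$ and $P_2$ replaces $M$ by $M^{-1}$, so we may assume that it is the positive part. Scaling an inner product does not change its projections, so we may also assume that $c=1$.

Let $d$ be the codimension of $X'$, and put
\[
\mu_j=\sup_{\dim Z=j}\ \min_{x\in Z,\ \|x\|_1=1}\ip{(M-I)x}{x}_1 .
\]
If the positive part of $M-I$ is compact, these are its singular values. Otherwise they are bounded away from zero. In both cases, $s_j=\min\{1,\mu_{j+d}/2\}$ satisfies the hypothesis of Lemma \ref{finite}. Take the space given by that lemma, with a sufficiently large bound in (ii). Let $t_1\ge\dots\ge t_m$ be all the eigenvalues in (i).

A subspace of dimension $j+d$ meets $X'$ in dimension at least $j$. Adding up nearly optimal subspaces, we find a finite-dimensional $Z\subseteq X'$ on which the compression of $M-I$ has eigenvalues $\lambda_j\ge s_j$ for $j\le m$. Let $z_j$ be corresponding 1-orthonormal eigenvectors. Since 1 lies in the essential spectrum, there are 1-orthonormal $z_1',\dots,z_m'\in X'$, 1-orthogonal to $Z$, with $\|(M-I)z_j'\|_1$ as small as we please. The vectors
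\[
w_j=(t_j/\lambda_j)^{1/2}z_j+(1-t_j/\lambda_j)^{1/2}z_j'
\]
are 1-orthonormal, and their second Gram matrix is as close as we please to $\operatorname{diag}(1+t_j)$. A chain product depends continuously on this matrix. So the span $W$ of the $w_j$ carries a chain product of norm greater than $\Lambda$.

Finally, let $W'$ consist of the vectors of $X'$ which are orthogonal to $W$ for both inner products. It has finite codimension. Adding $W'$ to each subspace of the chain does not change the product on $W$.
\end{proof}

\begin{proof}[Proof of $(b)\Rightarrow(c)$]
Suppose that (c) fails, say for $i=2$. We apply Lemma \ref{embed} repeatedly, each time inside the last subspace obtained. After the $\nu$-th application, we intersect with the orthogonal complement of the $\nu$-th vector of an orthonormal basis. This gives subspaces $X=X_0\supseteq X_1\supseteq\cdots$ of finite codimension with $\bigcap X_j=\{0\}$, and projections $Q_j$ onto $X_j$, orthogonal for $\ip\cdot\cdot_{i(j)}$. It also gives indices $l_\nu<m_\nu\le l_{\nu+1}$ and unit vectors $z_\nu\in X_{l_\nu}$ such that
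\begin{equation}\label{stage}
\|Q_{m_\nu}\cdots Q_{l_\nu+1}z_\nu\|>\nu .
\end{equation}
Choose $\tau_j>0$ such that (\ref{stage}) persists when each $Q_j$ is changed by at most $\tau_j$, and $z_\nu$ by at most $\tau_{l_\nu+1}$.

Let $F_j$ be the orthogonal projection onto $X_j^\perp$. We set $S=\sum_j\epsilon_jF_j$, where $\epsilon_j>0$ and $\sum\epsilon_j\le1/\max_i\|P_i\|$. The order will consist of $n_j$ steps with $P_{i(j)}$, for $j=1,2,\dots$. We choose $\epsilon_j$ and $n_j$ inductively.

Suppose that $\epsilon_1,\dots,\epsilon_j$ are chosen. Then $S_j=\sum_{l\le j}\epsilon_lF_l$ has finite rank and null-space $X_j$. The operator $I-P_{i(j)}S_j$ is self-adjoint for $\ip\cdot\cdot_{i(j)}$, with finite spectrum in $[0,1]$. So its powers tend to $Q_j$ in norm. Choose $n_j$ such that the $n_j$-th power is within $\tau_j/2$ of $Q_j$. Then require $\sum_{l>j}\epsilon_l$ to be so small that replacing $S_j$ by $S$ changes this power by at most $\tau_j/2$, and changes the product of the first $j$ runs by at most $\tau_{j+1}$.

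With $S_j$ in place of $S$, the first $j$ runs fix $X_j$ pointwise. Hence the first $l_\nu$ runs of the actual scheme move $z_\nu$ by at most $\tau_{l_\nu+1}$. By (\ref{stage}), the product of the first $m_\nu$ runs has norm greater than $\nu$. The uniform boundedness principle now gives an $e^0$ for which $(e^k)$ is unbounded. The operator $A=S^{1/2}$ is compact and injective, and all the $P_i$ are admissible for it. So (b) fails for $b=-Ae^0$.
\end{proof}

\subsection{Sufficiency}
We shall prove that $\sum_kSe^k$ converges unconditionally. The Macaev norm enters through the following lemma. For a curve $f$ from $[0,1]$ into a Hilbert space, put
\[
\|f\|_V^2=\sup_\lambda\|f(\lambda)\|^2+\sup_{\lambda_0<\dots<\lambda_m}\sum_i\|f(\lambda_i)-f(\lambda_{i-1})\|^2 .
\]

\begin{lem}\label{rm}
Let $0\le S\le I$ and $B\in\Mac$. Let $f(\lambda)=\sum_s\varphi_s(\lambda)y_s$ be a finite sum, with bounded Borel functions $\varphi_s$ and $y_s\in X$. Then
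\[
\Big\|\sum_s\varphi_s(S)By_s\Big\|\le C\|B\|_\omega\|f\|_V,
\]
where $C$ is an absolute constant.
\end{lem}
\begin{proof}
The sum depends only on $f$, and we denote it by $\mathcal I(f)$. Suppose first that $\|B\|\le1$ and $B$ has rank $m$. Write $B=\sum_{i\le m}\ip\cdot{\phi_i}\psi_i$ with orthonormal $\phi_i$. Let $\Pi$ be the spectral measure of $S$, and put $\nu(\Omega)=\sum_i\|\Pi(\Omega)\psi_i\|^2$. This measure has total mass at most $m$. The pointwise Cauchy--Schwarz inequality in a spectral representation gives
\[
\|\mathcal I(1_\Omega f)\|^2\le\nu(\Omega)\sup_\Omega\|f\|^2 .
\]
Divide $[0,1]$ into at most $2m+1$ consecutive pieces $\Omega_0,\Omega_1,\dots$, each of which is a point or an interval of $\nu$-mass at most 1. Pick $\lambda_i\in\Omega_i$. Let $f_h$ be the step function which equals $f(\lambda_{2^h\lfloor i/2^h\rfloor})$ on $\Omega_i$. By orthogonality of the spectral subspaces,
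\[
\|\mathcal I(f-f_0)\|^2\le\sum_i\sup_{\Omega_i}\|f-f(\lambda_i)\|^2\le\|f\|_V^2 .
\]
The function $f_h-f_{h+1}$ is constant on consecutive groups of $2^h$ pieces. Its nonzero values are increments of $f$ over non-overlapping intervals. Since $\mathcal I(1_\Omega y)=\Pi(\Omega)By$, orthogonality gives $\|\mathcal I(f_h-f_{h+1})\|\le\|f\|_V$. If $2^h>2m$, then $f_h$ is constant and $\|\mathcal I(f_h)\|\le\|f\|_V$. Altogether, $\|\mathcal I(f)\|\le C\log(m+1)\|f\|_V$.

In general, the singular value decomposition gives $B=\sum_m(s_m-s_{m+1})B_m$, where $s_m=s_m(B)$, $\|B_m\|\le1$ and $B_m$ has rank at most $m$. It remains to note that $\sum_m(s_m-s_{m+1})\log(m+1)\le\sum_js_j/j$.
\end{proof}

The curves that we need are moving averages. Fix numbers $\gamma_k\in[\alpha,1]$, $k\ge0$, where $\alpha>0$. In the next two lemmas, constants depend only on $\alpha$. For $k>s\ge-1$ and $0\le\lambda\le1$, put
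\[
w_{s,k}(\lambda)=\gamma_k\lambda\prod_{s<j<k}(1-\gamma_j\lambda),
\]
and put $w_{s,k}=0$ for $k\le s$. Then $\sum_kw_{s,k}\le1$, and for $k>s$
\begin{equation}\label{ker}
0\le w_{s,k}(\lambda)\le\lambda e^{-\alpha\lambda(k-s-1)},\qquad|w_{s,k}'(\lambda)|\le Ce^{-\alpha\lambda(k-s)/2}.
\end{equation}
For a finitely supported real sequence $v=(v_k)_{k\ge0}$, let $a_s(\lambda)=\sum_kw_{s,k}(\lambda)v_k$.

\begin{lem}\label{avg}
For an integer $m\ge1$, the curve $\Gamma_m=(a_s-1_{[0,1/m]}\,a_{-1})_{0\le s<m}$ in $\R^m$ satisfies
\[
\|\Gamma_m\|_V^2\le C\sum_k\frac{v_k^2}{(1+k/m)^2}.
\]
\end{lem}
\begin{proof}
It suffices to treat the intervals $[0,1/m]$ and $(1/m,1]$ separately.

On $[0,1/m]$, the coefficient of $v_k$ is $w_{s,k}-w_{-1,k}$, which vanishes at 0. For $k\le s$, its derivative is $O(1)$. For $k>s$, it equals $w_{s,k}\,(1-\prod_{j\le s}(1-\gamma_j\lambda))$, and its derivative is $O(\lambda me^{-\alpha\lambda k/2})$ by (\ref{ker}). On $(1/m,1]$ and for $k\ge2m$, the coefficient is $O(k^{-1}e^{-\alpha k/(4m)})$ and its derivative is $O(e^{-\alpha\lambda k/4})$. These bounds are uniform in $s<m$. Integrating them, we see that these parts of $\Gamma_m$ have supremum and length at most
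\[
C\sqrt m\sum_k\frac{m|v_k|}{(m+k)^2}.
\]
By the Cauchy--Schwarz inequality, the square of this quantity has the required bound.

It remains to bound the curve $a=(a_s)_{0\le s<2m}$ when $v$ is supported in $[0,2m)$. Give $\R^{2m}$ the norm $\|x\|^2=\sum\gamma_kx_k^2$, and put $(Jx)_s=\sum_{k>s}\gamma_kx_k$. Then
\[
2\ip{Jx}x=\Big(\sum\gamma_kx_k\Big)^2-\sum\gamma_k^2x_k^2\ge-\|x\|^2 .
\]
We have $a_{s-1}-a_s=\gamma_s\lambda(v_s-a_s)$ and $a_{2m-1}=0$. Hence $v-a(\lambda)=(I+\lambda J)^{-1}v$. For $\operatorname{Re}z\ge-\frac12$ we have $|1+\lambda z|\ge\frac12$, and so $1+\lambda|z|\le5|1+\lambda z|$. For any partition and any signs, it follows that
\[
\Big|\sum_i\pm\Big(\frac1{1+\lambda_iz}-\frac1{1+\lambda_{i-1}z}\Big)\Big|\le\int_0^1\frac{|z|\,d\lambda}{|1+\lambda z|^2}\le25 .
\]
We apply Theorem \ref{vn} and average the square over the signs. This gives $\sum_i\|a(\lambda_i)-a(\lambda_{i-1})\|^2\le625\|v\|^2$. The same theorem gives $\|a(\lambda)\|\le3\|v\|$.
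\end{proof}

We next introduce two norms on sequences $h=(h^k)_{0\le k<n}$ in $X$. All estimates will be independent of $n$, and sequences are extended by zero. Fix an integer $L\ge1$, and divide time into the blocks
\[
I_l=\{k:(2^l-1)L\le k<(2^{l+1}-1)L\},\qquad l\ge0 .
\]
Write $[v^2]_l$ for the mean of $v_k^2$ over $I_l$. Let $\cN(h)$ be the infimum of $(\sum_l\mu_l)^{1/2}$ over all $\mu_l\ge0$ such that
\begin{equation}\label{dom}
\Big\|\sum_kv_kh^k\Big\|^2\le\sum_l\mu_l[v^2]_l\quad\text{for all real }v.
\end{equation}
The triangle inequality for $\cN$ follows from $\|x+y\|^2\le(t+t')(\|x\|^2/t+\|y\|^2/t')$. Multiplying the $h^k$ by scalars in $[-1,1]$ does not increase $\cN$. Put also
\[
\|h\|_*=\sum_l\Big(|I_l|\sum_{k\in I_l}\|h^k\|^2\Big)^{1/2}.
\]
If $B$ has finite rank and trace norm $\|B\|_{\rm tr}$, then
\begin{equation}\label{compare}
\cN(h)\le\|h\|_*,\qquad\|Bh\|_*\le\|B\|_{\rm tr}\,\cN(h).
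\end{equation}
For the first inequality, let $\mu_l$ be $\|h\|_*$ times the $l$-th term of $\|h\|_*$, and use the Cauchy--Schwarz inequality. For the second, it suffices to treat the scalar sequence $\ip{h^k}\phi$ with $\|\phi\|=1$. Then take for $v$ in (\ref{dom}) this sequence, normalized on each block where it is nonzero.

Finally, for $0\le S\le I$ and $0\le k<n$, define
\[
(\mathcal Gz)^k=S\prod_{j<k}(I-\gamma_jS)z,\qquad
(\cM f)^k=S\sum_{s<k}\prod_{s<j<k}(I-\gamma_jS)f^s .
\]
Thus $Sy=\mathcal Gy^0+\cM f$ whenever $y^{k+1}=(I-\gamma_kS)y^k+f^k$.

\begin{lem}\label{key}
We have $\cN(\mathcal Gz)\le C\sqrt L\,\|z\|$. For $B\in\Mac$,
\[
\cN(\cM Bh)\le C_0\|B\|_\omega\,\cN(h),
\]
where $C_0$ depends only on $\alpha$. In particular, it does not depend on $L$.
\end{lem}
\begin{proof}
Since $\alpha\le\gamma_k\le1$, we may test against $\gamma_kv_k$, with $v$ supported in $[0,n)$. We have $\sum_k\gamma_kv_k(\mathcal Gz)^k=a_{-1}(S)z$. By the Cauchy--Schwarz inequality and (\ref{ker}),
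\[
a_{-1}(\lambda)^2\le\sum_kw_{-1,k}(\lambda)v_k^2\le\sum_l2^lL\lambda\,e^{-\alpha(2^l-1)L\lambda}[v^2]_l .
\]
The coefficients on the right add up to at most $C(1+L\lambda)$. Integrating against the spectral measure of $z$ proves the first claim. It also shows that
\begin{equation}\label{slow}
\cN(\mathcal Gz)\le C\|z\|\quad\text{if $z$ has spectral support in }[0,1/L].
\end{equation}

Now let $h$ satisfy (\ref{dom}). Put $m_l=2^{l+1}L$. For $s\in I_l$, put $\chi_s=1_{[0,1/m_l]}$ and $\tilde a_s=a_s-\chi_sa_{-1}$. Then
\begin{equation}\label{split}
\sum_k\gamma_kv_k(\cM Bh)^k=\sum_sa_s(S)Bh^s=\sum_s\tilde a_s(S)Bh^s+a_{-1}(S)z,
\end{equation}
where $z=\sum_s\chi_s(S)Bh^s$ does not depend on $v$.

The increments of the curve $\sum_s\chi_sh^s$ along a partition are sums of $h^s$ over disjoint sets of blocks. So its squared $V$-norm is at most $2\sum\mu_l$, by (\ref{dom}). Lemma \ref{rm} and (\ref{slow}) give $\cN(\mathcal Gz)\le C\|B\|_\omega(\sum\mu_l)^{1/2}$.

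For the other term, we apply (\ref{dom}) to the values and the increments of the curve $\sum_s\tilde a_sh^s$. Since $I_l\subseteq[0,m_l)$, Lemma \ref{avg} gives
\[
\Big\|\sum_s\tilde a_sh^s\Big\|_V^2\le\sum_l\frac{\mu_l}{|I_l|}\|\Gamma_{m_l}\|_V^2\le C\sum_j\Big(\sum_l2^{-|j-l|}\mu_l\Big)[v^2]_j .
\]
By Lemma \ref{rm}, the first term on the right of (\ref{split}) satisfies a bound of the form (\ref{dom}), with weights adding up to at most $C\|B\|_\omega^2\sum\mu_l$. This proves the second claim.
\end{proof}

Lemma \ref{key} suffices when the Macaev norms are small. The part of the perturbation which is not small will be handled by Lemma \ref{energy}.

\begin{proof}[Proof of $(c)\Rightarrow(a)$]
Taking as reference the operator with the largest $c_i$, we may assume that $c_i\le c_1=1$. We restrict to $N(A)^\perp$ and make the change of variables $x\mapsto P_1^{-1/2}x$. Then $S$ is injective, $P_1=I$, $S\le P_i^{-1}$, and $P_i=c_iI+B_i$ with $B_i\in\Mac$. Choose $\alpha>0$ such that $c_i\ge\alpha$ and $P_i\ge\alpha I$ for all $i$.

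Fix an order, and put $\gamma_k=c_{i_k}$. A tuple $\bB=(B_1,\dots,B_r)$ acts on sequences by $(\bB h)^k=B_{i_k}h^k$. Put $|\bB|=\sum_i\|B_i\|_\omega$. Splitting $h$ according to the value of $i_k$, we get from Lemma \ref{key}, for any tuple,
\begin{equation}\label{tuple}
\cN(\cM\bB h)\le C_0|\bB|\,\cN(h).
\end{equation}
The sequence $g^k=Se^k$, $0\le k<n$, satisfies
\begin{equation}\label{duh}
g+\cM\bB g=\mathcal Ge^0 .
\end{equation}
Write $\bB=\bB'+\bB''$, where the $B_i'$ have finite rank and $C_0|\bB''|\le\frac12$. For $\lambda_0>0$, let $F$ be the spectral projection of $S$ for $[\lambda_0,1]$, and take $L\ge1/(\alpha\lambda_0)$. We claim that
\begin{equation}\label{claim}
\cN(h)\le C_1\,\cN(h+\cM F\bB Fh)\quad\text{for all }h,
\end{equation}
where $C_1$ does not depend on $\lambda_0$, $L$, $n$ or the order.

Put $u=h+\cM F\bB Fh$. Since $(\cM f)^k$ involves only $f^s$ with $s<k$, the equation $h_1+\cM F\bB''Fh_1=u$ has a unique solution. By (\ref{tuple}), $\cN(h_1)\le2\cN(u)$. The difference $h_2=h-h_1$ satisfies
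\[
h_2+\cM F\bB Fh_2=\cM f,\qquad f=-F\bB'Fh_1 .
\]
By (\ref{compare}), $\|f\|_*\le2\sum_i\|B_i'\|_{\rm tr}\,\cN(u)$. So (\ref{claim}) follows if we show that $\|h_2\|_*\le C\|f\|_*$, with $C$ depending only on $\alpha$.

We have $h_2^k=Sy^k$, where $y^0=0$ and
\[
y^{k+1}=y^k-FP_{i_k}FSy^k+f^k
\]
in $R(F)$. On this subspace, $FP_iF\ge\alpha I$ and $S^{1/2}FP_iFS^{1/2}\le I$. Hence Lemma \ref{energy} gives
\[
E(y^{k+1})\le E(y^k)-\alpha\|h_2^k\|^2+\alpha^{-1}\|f^k\|^2,\qquad\|h_2^k\|^2\ge\lambda_0E(y^k).
\]
By linearity, we may assume that $f$ is supported in one block $I_l$. Then $h_2$ vanishes before $I_l$, and $\sum_k\|h_2^k\|^2\le\alpha^{-2}\sum_k\|f^k\|^2$. For $j\ge l+2$, the energy decreases during $I_{j-1}$ by a factor of at most $(1-\alpha\lambda_0)^{2^{j-1}L}\le\exp(-2^{j-1})$. So
\[
\sum_{k\in I_j}\|h_2^k\|^2\le\alpha^{-2}\exp(-2^{j-1})\sum_k\|f^k\|^2 .
\]
Multiply by $|I_j|=2^{j-l}|I_l|$, take square roots, sum over $j$, and add the two terms $j=l,l+1$. We get $\|h_2\|_*\le C\|f\|_*$, which proves (\ref{claim}).

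As $S$ is injective, $F\to I$ strongly when $\lambda_0\to0$. So we can fix $\lambda_0$, and then $L$, such that $C_0C_1|\bB-F\bB F|\le\frac12$. Now (\ref{tuple}), (\ref{duh}) and (\ref{claim}) yield $\cN(g)\le2C_1\cN(\mathcal Ge^0)\le C\|e^0\|$, uniformly in $n$ and in the order. In particular,
\[
\Big\|\sum_{k<n}v_kg^k\Big\|\le C\|e^0\|\qquad\text{for all $n$ and all }|v_k|\le1 .
\]
Consider disjoint finite sets of indices. Averaging over signs shows that the squared norms of the corresponding sums of $g^k$ add up to at most $C^2\|e^0\|^2$. Hence every subseries of $\sum g^k$ satisfies the Cauchy criterion. It follows that
\[
e^n=e^0-\sum_{i=1}^rP_i\sum_{k<n,\ i_k=i}g^k
\]
converges in norm. As $Se^n=g^n\to0$ and $S$ is injective, the limit is zero.
\end{proof}

The proof also gives a bound for matrices which does not involve the condition number. Let $P_1=I,P_2,\dots,P_r$ be admissible $d\times d$ matrices, and take $\gamma_k=1$ and $L=1$. If $C_0(1+\log d)\sum_i\|P_i-I\|\le\frac12$, then (\ref{tuple}) and (\ref{duh}) give $\|e^k\|\le C\|e^0\|$ in every order, with absolute constants $C_0$ and $C$.

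We close this section with a question which our results leave open.
\begin{center}
{\it What is the largest growth exponent in Theorem \ref{upper} when only two fixed splittings are used?}
\end{center}

\section{Conclusions}
We have studied the alternating iterations of \cite{benz,mis} for ill-posed operator equations, using symmetric proper splittings. Three results are obtained.
\begin{itemize}
\item Every periodic alternation is convergent, and its residual decays at least at the Landweber rate $k^{-1/2}$ (Theorem \ref{periodic}).
\item For arbitrary sequences with spectra in $[\alpha,K\alpha]$ and $K\alpha\|A\|^2\le1$, the worst-case error is of order $k^{p/2}$ and the worst-case residual is of order $k^{(p-1)/2}$. For matrices, the worst-case amplification is of order $\kappa^p$ (Theorems \ref{upper} and \ref{lower}).
\item A finite family on an infinite-dimensional separable space is convergent in every order, for every operator for which it is admissible, exactly when its members are proportional modulo the Macaev ideal (Theorem \ref{main}).
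\end{itemize}

The last criterion concerns all operators $A$ at once. A family which violates it may still converge in every order for a particular $A$. Our divergent examples use long runs and rapidly decreasing singular values. It would be of interest to find the corresponding criterion for a prescribed decay of the singular values, and to treat proper splittings which are not symmetric.

\end{document}
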